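# Multi-stage Convex Relaxation beyond the $L_1$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2010) proved that multi-stage convex relaxation removes the bias of the Lasso under a sparse eigenvalue condition. That condition has since been weakened, but only within the range where $L_1$ minimization itself recovers sparse vectors. For $k$-sparse targets and the restricted isometry constant of order $tk$, $t>4/3$, this range ends at $\sqrt{1-1/t}$. Past that point:

- $L_1$ and reweighted $L_1$ methods can fail even without noise.
- Nonconvex penalties can still identify the target, but their guarantees concern global minimizers.

We show that efficient methods can pass this threshold. For every $t>4/3$, a polynomial-time procedure recovers every sparse target and attains the oracle error bound under a strictly larger restricted isometry constant. The margin does not depend on the sparsity, dimension or sample size. In particular, the condition $\delta_{2k}<1/\sqrt2$ is not optimal for polynomial-time recovery. We prove that the margin is positive but do not compute it.

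**Keywords:** sparsity, multi-stage convex relaxation, restricted isometry, oracle rate

## 1. Introduction

Zhang (2010, Theorem 2) analyzed a sequence of weighted Lasso problems in which each solution determines the next weights. After a few stages, large coefficients are estimated at the rate available to someone who knows the support. Only the small coefficients incur a logarithmic factor. The theorem requires the ratio of upper to lower sparse eigenvalues to grow slowly.

Later work added support recovery (Zhang, 2013), iteration bounds (Fan et al., 2018) and sharp constants for nearly orthogonal designs (Ndaoud, 2020). Feng and Zhang (2019) replaced $\ln d$ by $\ln(d/k)$ and assumed only a restricted eigenvalue condition. All of these design conditions imply that $L_1$ minimization recovers the target from noiseless data.

This places an exact limit on the sparse eigenvalue conditions that such results can cover. Cai and Zhang (2014) proved that $L_1$ minimization succeeds when the restricted isometry constant of order $tk$ is below $\sqrt{1-1/t}$, for $t\ge4/3$, and that it can fail just above this value. For $t=2$, Davies and Gribonval (2009) had already constructed such failures and shown that reweighting does not repair them.

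Two kinds of results go further. Global $L_p$ minimizers with small $p$ succeed whenever $\delta_{2k}<1$ (Sun, 2012), but no efficient way to compute them is known. Reweighting improves on $L_1$ minimization for Gaussian matrices and certain coefficient distributions (Khajehnejad et al., 2011), but that guarantee does not cover all designs and targets.

Our main contribution is a polynomial-time procedure that obtains a bound of Zhang's type strictly beyond the $L_1$ threshold, for all designs and targets. To our knowledge, this is new even for noiseless recovery. The proof shows that near the threshold, $L_1$ minimization can fail in essentially one way, and that an eigenvector computation detects this failure.

Section 2 describes the procedure. Section 3 states the guarantee and examines how far it could be extended. The proofs are in the appendices.

## 2. Multi-stage Convex Relaxation with a Spectral Stage

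### 2.1 Sparse Regression Formulation

We observe $y=X\bar w+\varepsilon$, where $X\in\mathbb R^{n\times d}$ is fixed and $\|\bar w\|_0\le k$. Fix $t>4/3$ and assume $s=\lceil tk\rceil\le d$. Write
$$A=X^\top X/n,\qquad b=X^\top\varepsilon/n,\qquad \|z\|_*=\max_{|T|\le s}\|z_T\|_2 .$$
Given a noise level $\nu\ge0$, we use a constraint modeled on the Dantzig selector (Candès and Tao, 2007):
$$\mathcal C=\{x:\|X^\top(y-Xx)/n\|_*\le\nu\}.$$

### 2.2 Finding a Starting Point

The first stage adds to the $L_1$ norm a small multiple of
$$\Omega(x)=\max\{z^\top x:\ \|z\|_\infty\le1,\ \|z\|_2\le\sqrt k\}.\tag{1}$$
This is a Huber penalty with an optimized scale. Like the quadratic term of the elastic net (Zou and Hastie, 2005), it spreads the solution over competing explanations of the data.

> 1. For $\gamma=1,1/2,\dots,1/k$, let $x^\gamma$ minimize $\|x\|_1+\gamma\Omega(x)$ over $\mathcal C$.
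> 2. Form a list of index sets containing:
>    - every singleton;
>    - every nonempty level set $T=\{j:|x^\gamma_j|\ge h\}$, $h>0$;
>    - for each such $T$, the $\min(k,|T|)$ coordinates of largest magnitude of an eigenvector for the smallest eigenvalue of $A_{T,T}$.
> 3. For each listed set $S$, let $x^S$ minimize $\|x_{S^c}\|_1$ over $\mathcal C$.
> 4. Truncate every $x^\gamma$ and $x^S$ to its $k$ entries of largest magnitude. Let $\hat w^{(0)}$ be the truncated vector with the smallest $\|X^\top(y-Xx)/n\|_*$.
>
> **Figure 1:** Initialization. Ties are broken arbitrarily.

Step 3 is $L_1$ minimization with a partly known support (Vaswani and Lu, 2010; Wang and Yin, 2010; Friedlander et al., 2012). What is new is that Steps 1 and 2 provably supply a useful set whenever one is needed.

The procedure uses $O(kd)$ second-order cone programs and eigenvector computations. This is what we mean by polynomial time. As in Zhang (2010), subproblems are taken to be solved exactly.

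### 2.3 Removing the Bias

The remaining stages are Zhang's capped-$L_1$ iteration, confined to a ball around the starting point.

> For $\ell=1,2,\dots$:
> - Let $S=\{j:|\hat w_j^{(\ell-1)}|>\alpha\}$.
> - Let $\hat w^{(\ell)}$ minimize $\frac1n\|Xx-y\|_2^2+\lambda\|x_{S^c}\|_1$ subject to $\|x-\hat w^{(0)}\|_2\le2K\nu$.
>
> **Figure 2:** Refinement.

## 3. Analysis for Sparse Regularization

### 3.1 Theory beyond the $L_1$ Threshold

We keep the noise assumption and the sparse eigenvalues of Zhang (2010).

**Assumption 3.1** *The $\varepsilon_i$ are independent, and $\mathbf Ee^{u\varepsilon_i}\le e^{\sigma^2u^2/2}$ for all $i$ and all real $u$.*

**Definition 1** *Let $\rho_+(s)$ and $\rho_-(s)$ be the largest and smallest values of $z^\top Az$ over $s$-sparse unit vectors. The design satisfies $\mathrm{RIP}(s,\delta)$ if*
$$1-\delta\le\rho_-(s)\le\rho_+(s)\le1+\delta.$$

Up to rescaling $X$, this says $\rho_+(s)/\rho_-(s)\le(1+\delta)/(1-\delta)$. The $L_1$ threshold, in these two forms, is
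$$\delta_*=\sqrt{1-1/t},\qquad \kappa_*=\frac{1+\delta_*}{1-\delta_*}=(\sqrt t+\sqrt{t-1})^2 .$$

**Theorem 2** *For every $t>4/3$ there exist $\delta\in(\delta_*,1)$ and positive constants $K,c_1,c_2,C$, all depending only on $t$, with the following property. Let $\|\bar w\|_0\le k$, and let $X$ satisfy $\mathrm{RIP}(s,\delta)$ with $s=\lceil tk\rceil\le d$.*

*(a) For any noise vector with $\|b\|_*\le\nu$,*
$$\|\hat w^{(0)}-\bar w\|_2\le K\nu .$$
*In particular, recovery is exact when $\varepsilon=0$ and $\nu=0$.*

*(b) Let Assumption 3.1 hold and $\eta\in(0,1)$. Choose $\nu>0$, $\lambda$ and $\alpha$ with*
$$\nu\ge6\sigma\sqrt{\frac{s\ln(ed/s)+\ln(1/\eta)}n},\qquad \lambda=\frac{c_1\nu}{\sqrt k},\qquad\alpha=c_2\lambda .$$
*With probability at least $1-\eta$, for all $\ell\ge1$,*
$$\|\hat w^{(\ell)}-\bar w\|_2\le C\left[\sigma\sqrt{\frac{k+\ln(1/\eta)}n}+\Big(\sum_{j:|\bar w_j|\le2\alpha}\bar w_j^2\Big)^{1/2}+2^{-\ell}\nu\right].$$

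As in Zhang's theorem, the bound consists of an oracle term, a term for small coefficients and a geometrically decreasing term. With the smallest permitted $\nu$ and fixed $\eta$, a coefficient counts as small below the order $\sigma\sqrt{\ln(ed/k)/n}$. If $q$ nonzero coefficients are small, the squared error after enough stages is $O(\sigma^2(k+q\ln(ed/k))/n)$. This is the rate of Feng and Zhang (2019). Our gain is in the design condition.

Zhang assumes $\rho_+(s_0)/\rho_-(2k+2s_0)\le1+0.5s_0/k$ for some $s_0\ge2k$. Put $tk=2k+2s_0$. Since $\rho_+(tk)\le3\rho_+(s_0)$, his assumption gives
$$\rho_+(tk)/\rho_-(tk)\le(3t+6)/4<4t-3\le\kappa_* .$$
Theorem 2 therefore covers his designs, and it also allows ratios larger than $\kappa_*$. His constants, however, are explicit and uniform in $t$, whereas ours are not.

### 3.2 Limits of the Design Condition

A change of procedure is unavoidable. The following example adapts those of Davies and Gribonval (2009) and Cai and Zhang (2014).

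**Proposition 3** *Fix $t>4/3$ and $\delta>\delta_*$. For all large $k$, there are a design satisfying $\mathrm{RIP}(s,\delta)$ and a nonzero $k$-sparse target with the following property. On noiseless data, every iterate of the procedure in Zhang (2010, Theorem 2) vanishes on the support of the target. This holds for every $\lambda>0$ and every regularizer $g$ allowed there.*

The restricted eigenvalue and compatibility constants of this design are zero. Results that assume either condition thus say nothing about it, while Theorem 2 applies.

The range $t>4/3$ cannot be enlarged. For $t\le4/3$ and integer $tk\ge2$, $L_1$ minimization succeeds when $\delta<t/(4-t)$ (Cai and Zhang, 2014; Zhang and Li, 2018). At $\delta=t/(4-t)$, take $A=(1+\delta)(I-vv^\top)$, where $v$ is a unit vector with $2k$ equal nonzero entries. This design satisfies $\mathrm{RIP}(tk,\delta)$, yet two distinct $k$-sparse vectors have the same image. No method can then succeed.

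For $t>4/3$, there is evidence that the room above the threshold is limited.

**Proposition 4** *Fix a rational $t>4/3$. Suppose a polynomial-time algorithm satisfies Theorem 2(a) for some $\delta\in\big(\frac{1+\delta_*}{3-\delta_*},1\big)$. Let $k\to\infty$ with $tk$ an integer, $n_0/(k\ln d)\to\infty$, and a known $\rho\to0$. Then, from $n_0$ samples of*
$$N\big(0,\ I-(1-\rho)\mathbf 1_F\mathbf 1_F^\top/k\big),\qquad|F|=k,$$
*one can find in polynomial time a set differing from $F$ in $o(k)$ elements, with probability tending to one.*

This is sparse principal component analysis with a negative spike. It is believed to be hard for $n_0\ll k^2\ll d$ when $\rho$ decays at most polynomially. See Brennan and Bresler (2020), Buhai et al. (2024) and Kelner et al. (2024) for evidence on close variants and for earlier reductions to regression. Under that belief, the best eigenvalue ratio in Theorem 2(a) lies in $(\kappa_*,\kappa_*+1]$. For $t=2$, the best constant $\delta$ lies strictly between $1/\sqrt2$ and $0.745$.

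## 4. Discussion

Zhang's theorem shows that additional stages improve on the Lasso where the Lasso already works. Theorem 2 shows that, combined with a spectral computation, they also enlarge the range of sparse eigenvalues in which every sparse target can be recovered. This happens precisely for $t>4/3$.

The main shortcoming is quantitative. We obtain the margin $\delta-\delta_*$ from a limiting argument, and a numerical version of that argument would give a very small value. The initialization in Figure 1 is explicit, but the tuning of Figure 2 involves the uncomputed constant $K$. Locating the exact polynomial-time threshold remains open.

## Appendix A. Proof of Theorem 2

Let $F$ be a set of exactly $k$ indices containing the support of $\bar w$. Put
$$M=A-I,\qquad r=t-1,\qquad\tau=\delta/\sqrt{1-\delta^2}.$$
Thus $\|M_{U,U}\|\le\delta$ for $|U|\le s$, and $\tau^2=r$ when $\delta=\delta_*$. Define
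$$\|z\|_A=(z^\top Az)^{1/2},\qquad\|z\|_\sharp=\|z\|_2+\|z\|_1/\sqrt k.$$
If the entries of $z$ are sorted by magnitude into blocks of size $k$, the Euclidean norms of the blocks sum to at most $\|z\|_\sharp$. Together with $\rho_+(s)\le2$, this gives
$$\|z\|_A\le\sqrt2\|z\|_\sharp,\qquad|z^\top z'|\le\|z\|_\sharp\|z'\|_*,\qquad\|Az\|_*\le\sqrt2\|z\|_A .\tag{2}$$
If $\|b\|_*\le\nu$, then $\bar w\in\mathcal C$, and $\|A(\bar w-x)\|_*\le2\nu$ for all $x\in\mathcal C$. Constants denoted by $C$ never depend on $k$, $d$ or $n$.

The first two lemmas are versions of inequalities of Cai and Zhang (2014, 2013). We include short proofs.

**Lemma 5** *Let $v\in\mathbb R^d$ and $|U|<s$. Set $m=s-|U|$, $L=\|v_{U^c}\|_1/m$ and $H=U\cup\{j:|v_j|>L\}$. Then $|H|<s$, and*
$$\|v_H\|_2\le\tau\sqrt m\,L+\frac{\|Av\|_*}{1-\delta},\qquad\|v_{H^c}\|_2\le\sqrt m\,L .$$
*Consequently, there is $C_1=C_1(\delta)\ge1$ such that, for $|U|\le7k/6$,*
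$$\|v\|_2\le C_1\left(\|v_{U^c}\|_1/\sqrt k+\min\{\|Av\|_*,\|v\|_A\}\right).\tag{3}$$

**Proof** Fewer than $m$ entries outside $U$ exceed $L$ in magnitude. With $m'=s-|H|$, we have $\|v_{H^c}\|_\infty\le L$ and $\|v_{H^c}\|_1\le m'L$. This proves the bound on $v_{H^c}$.

Let $T$ index the $m'$ largest entries of $|Mv_H|$ outside $H$. Then
$$|v_{H^c}^\top Mv_H|\le L\|(Mv_H)_T\|_1\le\sqrt m\,L\|(Mv_H)_T\|_2 .$$
Since $|H\cup T|=s$, the Cauchy–Schwarz inequality yields
$$\|v_H\|_2^2=v_H^\top Av-v^\top Mv_H\le\|v_H\|_2\left(\|Av\|_*+\delta\sqrt{\|v_H\|_2^2+mL^2}\right).$$
The function $h\mapsto h-\delta\sqrt{h^2+mL^2}$ vanishes at $\tau\sqrt m\,L$ and has slope at least $1-\delta$. This proves the bound on $v_H$. For (3), use $m\ge k/6$ and (2). ∎

**Lemma 6** *If $\delta(4/t-1)<1$, then $\|z\|_2\le C\|Az\|_*$ for every $2k$-sparse $z$. The hypothesis holds for $\delta$ close enough to $\delta_*$.*

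**Proof** By (2), it suffices to bound $\rho_-(2k)$ away from zero. Only a unit vector $z$ with $N\in(s,2k]$ nonzero entries needs attention. Put $Q=z^\top Mz$ and $D=\sum_jM_{jj}z_j^2$.

Averaging the lower isometry bound over $s$-subsets of the support gives
$$(s-1)Q+(N-s)D\ge-\delta(N-1).$$
Summing the upper bound over the vectors $z_ie_i-z_je_j$, with $i<j$ in the support, gives $ND-Q\le\delta(N-1)$. Eliminating $D$, we obtain
$$Q\ge-\delta(2N/s-1)\ge-\delta(4/t-1).$$
The last assertion follows from $1-\delta_*^2(4/t-1)^2=(4/t-3)^2/t>0$. ∎

Call a set $S$ *$\beta$-good* if $|S\cap F|-3|S\setminus F|\ge\beta k$.

**Lemma 7** *Suppose $\beta>0$, $\tau^2(1-\beta)<r$ and $\|b\|_*\le\nu$. If $S$ is $\beta$-good, then $\|x^S-\bar w\|_2\le C\nu$.*

**Proof** Apply Lemma 5 with $v=\bar w-x^S$ and $U=F\cup S$. Since $r>1/3$, we have $m\ge r(k-3|S\setminus F|)>0$. Hence $|F\setminus S|/m\le(1-\beta)/r$. Optimality of $x^S$ gives $\|v_{U^c}\|_1\le\|v_{F\setminus S}\|_1$, so
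$$\sqrt m\,L\le\sqrt{(1-\beta)/r}\,\|v_H\|_2 .$$
Lemma 5 now bounds first $\|v_H\|_2$ and then $\|v_{H^c}\|_2$ by $C\nu$. ∎

The next lemma is the main step. It says that a vector defeating $L_1$ minimization near the threshold has essentially two nonzero magnitudes. On the coordinates of smaller magnitude, $A$ acts on zero-sum vectors like a positive scalar. Along a sequence of problems, call a vector $z$ *negligible* if $\|z\|_\sharp=o(\sqrt k)$.

**Lemma 8** *Consider a sequence of designs satisfying $\mathrm{RIP}(s,\delta)$, with $t$ fixed, $k\to\infty$ and $\delta\to\delta_*$. Let $v$ be nonnegative on $F$ and nonpositive elsewhere, with*
$$\|v_F\|_2^2=k,\qquad\|v_{F^c}\|_1\le\|v_F\|_1+o(k),\qquad\|Av\|_*=o(\sqrt k).$$
*Along a subsequence, there are constants $\zeta\in(0,1)$ and $a\ge1$, and sets $G\subset F^c$ with $|G|=k/\zeta+o(k)$, such that:*

*(i) The vector $v-(\mathbf 1_F-\zeta\mathbf 1_G)$ is negligible.*

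*(ii) Let $Z$ be disjoint from $F\cup G$, with $|Z|=o(k)$. Let $\phi$ be supported on $G$, with $\|\phi\|_\infty\le1$ and $\sum_j\phi_j=0$. Then*
$$\|(A\phi-a\phi)_{F\cup G\cup Z}\|_2=o(\sqrt k).$$

**Proof** *Step 1: $v$ is nearly constant on $F$.* Lemma 5 with $U=F$ gives
$$\sqrt k\le\|v_H\|_2\le\frac{\|v_{F^c}\|_1}{\sqrt k}+o(\sqrt k)\le\frac{\|v_F\|_1}{\sqrt k}+o(\sqrt k)\le\sqrt k+o(\sqrt k).$$
Thus both $L_1$ norms are $k+o(k)$, $L\to1/r$, and $v_{H\setminus F}$ is negligible. So is $v_F-\mathbf 1_F$, because its squared Euclidean norm is $2k-2\|v_F\|_1$.

Call $u\in[0,1]^d$ a *profile* if it vanishes on $F$ and $v-(\mathbf 1_F-u/r)$ is negligible. We have shown that $-v_{H^c}/L$ is a profile. A profile remains one after deleting entries whose sum is $o(k)$.

Set $p=A\mathbf 1_F$ and $R(f)=Af-rp$. By (2), every profile satisfies
$$\|u\|_1=rk+o(k),\qquad\|R(u)\|_*=o(\sqrt k).\tag{4}$$

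*Step 2: two identities obtained by sampling.* Let $Z\subset F^c$ with $|Z|=o(k)$. Let $f\in[0,1]^d$ vanish on $F\cup Z$, with $\|f\|_1\le rk+o(k)$ and $\mathbf 1_F^\top R(f)=o(k)$. We claim that
$$\sum_jf_j(p_j-1/t)^2=o(k),\tag{5}$$
$$\|R(f)_{F\cup Z}\|_2^2+\sum_jf_j\big(R(f)_j+A_{jj}(1-f_j)-1\big)^2=o(k).\tag{6}$$

Since $\|f\|_1\le s$ eventually, $\sum_jf_jz_j^2\le\|z\|_*^2$ for every $z$. By this and (2), multiplying $f$ by $1-o(1)$ affects neither the hypotheses nor the claim. We may therefore assume $\|f\|_1\le s-k-|Z|-k^{3/4}$.

Draw $T$ by including each $j$ independently with probability $f_j$. Put
$$U=F\cup Z\cup T,\qquad z=\mathbf 1_F-\mathbf 1_T/r,\qquad\Gamma=\mathbf 1_F^\top Az=-\mathbf 1_F^\top R(\mathbf 1_T)/r .$$
Then $\mathbf 1_F^\top Mz=\Gamma-k$ and $\mathbf E\Gamma=o(k)$. If $|U|\le s$, then $\|z\|_2^2\le k/\delta_*^2+O(1)$. Expanding squares and using $\|M_{U,U}\|\le\delta$, we get, uniformly in such $T$,
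$$\|(M\mathbf 1_F+\delta_*^2z)_U\|_2^2\le2\delta_*^2\Gamma+o(k),\qquad\|(Mz+\mathbf 1_F)_U\|_2^2\le2\Gamma+o(k).$$

By Bernstein's inequality, $|U|>s$ has probability at most $e^{-c\sqrt k}$. The entries of $A$ are bounded by 2, so all terms above are $O((k+|T|)^3)$. Since $\mathbf E(k+|T|)^6=O(k^6)$, the exceptional event contributes $o(1)$ to their expectations. Both left sides thus have expectation $o(k)$.

On $T$, the first vector has entries $p_j-1/t$, which gives (5). The second vector equals $-(R(\mathbf 1_T)-\mathbf 1_T)/r$. We have
$$\mathbf ER(\mathbf 1_T)=R(f),\qquad\mathbf E[R(\mathbf 1_T)_j\mid j\in T]=R(f)_j+A_{jj}(1-f_j).$$
Jensen's inequality gives (6).

*Step 3: a profile is nearly constant.* Apply Step 2 to a profile $u$, with $Z$ empty. By (4) and (6),
$$\sum_ju_j\big(A_{jj}(1-u_j)-1\big)^2=o(k).\tag{7}$$
As $A_{jj}\le2$, the entries of $u$ above $2/3$ have sum $o(k)$. Delete them.

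Now let $u\le2/3$ be any profile, and let $Z\subset F^c$ be a set of size $o(k)$ on which it vanishes. Suppose $|\phi_j|\le u_j/2$ for all $j$ and $\sum_j\phi_j=0$. By (5) with $f=u$,
$$p^\top\phi=\sum_j(p_j-1/t)\phi_j=o(k).$$
Hence $f=u+\phi$ satisfies the hypotheses of Step 2. Since $f\ge u/2$ and $R(f)=R(u)+A\phi$, equations (4), (6) and (7) give
$$\|(A\phi)_{F\cup Z}\|_2^2+\sum_ju_j\big((A\phi)_j-A_{jj}\phi_j\big)^2=o(k).\tag{8}$$
By (8) and the symmetry of $A$,
$$\sum_ju_jA_{jj}\phi_j=u^\top A\phi+o(k)=\phi^\top R(u)+rp^\top\phi+o(k)=o(k).$$

Put $\chi_j=u_jA_{jj}\in[0,2]$, and let $\bar\chi$ be its mean under the weights $u_j$. The choice $\phi_j=u_j(\chi_j-\bar\chi)/4$ yields $\sum_ju_j(\chi_j-\bar\chi)^2=o(k)$.

Pass to a subsequence on which $1+\bar\chi$ has a limit $a\ge1$, and set $\pi=1-1/a$. By (7), $\sum_ju_j(A_{jj}-a)^2=o(k)$, so $a\le1+\delta_*$. Since $a(u_j-\pi)=\chi_j-(a-1)+u_j(a-A_{jj})$, we conclude that
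$$\sum_ju_j\left[(A_{jj}-a)^2+(u_j-\pi)^2\right]=o(k).\tag{9}$$

*Step 4: $\pi$ is positive.* Suppose $\pi=0$, so that $a=1$. By (9), we may delete the entries of $u$ above $r/t$. Take $f=(1-o(1))(t/r)u$ with $\|f\|_1\le s-k^{3/4}$, and sample $T$ as before.

By (4) and (5), $u^\top Au=rp^\top u+o(k)=r^2k/t+o(k)$. Together with (9), this gives
$$\mathbf E\,\mathbf 1_T^\top A\mathbf 1_T=f^\top Af+\sum_jA_{jj}f_j(1-f_j)=tk+tk+o(k).$$
The upper isometry bound shows that the left side is at most $(1+\delta)tk+o(k)$, the event $|T|>s$ being handled as in Step 2. This contradicts $\delta_*<1$.

*Step 5: conclusion.* Let $G=\{j:u_j\ge\pi/2\}$, so $|G|=O(k)$. By (9), $u-\pi\mathbf 1_G$ is negligible and $\sum_{j\in G}(A_{jj}-a)^2=o(k)$. This proves (i) with $\zeta=\pi/r$, and (4) gives $|G|=k/\zeta+o(k)$. Moreover,
$$\pi\le\frac{\delta_*}{1+\delta_*}<\frac12,\qquad\zeta\le\frac{1-\delta_*}{\delta_*}<1,$$
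where the last inequality is equivalent to $t>4/3$. Finally, (ii) follows from (8) applied to the profile $\pi\mathbf 1_G$ and the perturbation $\pi\phi/2$. ∎

**Lemma 9** *There is $\gamma\in\{1,1/2,1/3,\dots\}$, depending only on $t$, with $\delta_*+\gamma^2<1$ and the following property. Suppose $\mathrm{RIP}(s,\delta_*+\gamma^2)$ holds, $k\ge\gamma^{-2}$ and $\|b\|_*\le\nu$. Then either $\|x^\gamma-\bar w\|_2\le C\nu$, or some set built from $x^\gamma$ in Figure 1 is $\gamma^2$-good.*

**Proof** Write $x=x^\gamma$ and $v=\bar w-x$. The objective has a nonnegative derivative at $x$ in the direction $v$, so some subgradient has a nonnegative inner product with $v$. Since $v=-x$ outside $F$, this gives
$$\sum_{j\notin F}(1+\gamma\omega_j)|v_j|\le\sum_{j\in F}(1+\gamma\omega_j)|v_j|,\tag{10}$$
where $\omega_j=|z_j|$ for some maximizer $z$ in (1). If $\|v_F\|_2\le\nu/\gamma^2$, then (10) and (3) give $\|v\|_2\le C\nu$.

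It remains to show that, for some $\gamma$, the opposite inequality forces a good set. Suppose not. Then there are instances with $\gamma\to0$, $k\ge\gamma^{-2}$ and $\|v_F\|_2>\nu/\gamma^2$ in which no set built from $x$ is $\gamma^2$-good.

Rescale $\bar w,\varepsilon,\nu$ so that $\|v_F\|_2^2=k$, and change column signs so that $v$ has the signs required in Lemma 8. These operations preserve the listed sets. Now $\|Av\|_*\le2\gamma^2\sqrt k$, and by (10) Lemma 8 applies. Pass to its subsequence and put $v_0=\mathbf 1_F-\zeta\mathbf 1_G$.

*One level set nearly equals $F\cup G$.* Lemma 5 gives
$$\|v_{F^c}\|_1\ge(1-O(\gamma^2))k\ge\|v_F\|_1-O(\gamma^2k).$$
Subtract this from (10), divide by $\gamma$, and use Lemma 8(i). The result is
$$\zeta\sum_{j\in G}\omega_j\le\sum_{j\in F}\omega_j+o(k).\tag{11}$$

For each fixed $\xi>0$, the level set $\{j:|x_j|\ge\zeta+\xi\}$ has $o(k)$ elements outside $F$. It is not good, so
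$$|\{j:|x_j|\ge\zeta+\xi\}|=o(k).\tag{12}$$

The vector $x$ has at least $k/\zeta-o(k)>k$ nonzero entries. The optimality conditions for (1) therefore read
$$\omega_j=\min(1,|x_j|/\theta),\qquad\sum_j\omega_j^2=k,$$
for some $\theta>0$. Pass to a subsequence with $\theta\to\theta_0\in[0,\infty]$. If $\theta_0\le\zeta$, then $G$ alone contributes $k/\zeta-o(k)>k$ to the sum. If $\theta_0=\infty$, then (12) and $\|x_{F^c}\|_2^2=O(k)$ make the sum $o(k)$. Thus $\zeta<\theta_0<\infty$.

Let $k'=|\{j\in F:|x_j|<\zeta/2\}|$. By (11) and (12),
$$k\zeta/\theta_0\le\big(k(\zeta+\xi)-k'\zeta/2\big)/\theta_0+o(k).$$
Since $\xi$ is arbitrary, $k'=o(k)$. Hence $T=\{j:|x_j|\ge\zeta/2\}$ differs from $F\cup G$ in $o(k)$ elements.

*Its eigenvector reveals $F$.* By (2), $\|v\|_A^2\le\|v\|_\sharp\|Av\|_*=o(k)$. Both $v_0$ and $(v_0)_T$ differ negligibly from $v$, so their $A$-norms are $o(\sqrt k)$. The smallest eigenvalue of $A_{T,T}$ therefore tends to zero.

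Let $\psi$ be the eigenvector used by the procedure, extended by zeros and scaled so that $\|\psi\|_2^2=k$. Then $\|\psi\|_A=o(\sqrt k)$.

Let $c$ be a median of the entries of $\psi$ on $G$, so $c=O(1)$. There is $\phi\in[-1,1]^G$ with zero sum and $\phi_j=\operatorname{sgn}(\psi_j-c)$ whenever $\psi_j\ne c$. Apply Lemma 8(ii) with $Z=T\setminus(F\cup G)$:
$$a\sum_{j\in G}|\psi_j-c|=a\psi^\top\phi=\psi^\top A\phi+o(k)\le\|\psi\|_A\|\phi\|_A+o(k)=o(k).$$

Thus $\psi+(c/\zeta)v_0$ has $L_1$ norm $o(k)$ outside $F\cup Z$, and $A$-norm $o(\sqrt k)$. By (3), its Euclidean norm is $o(\sqrt k)$. In particular, $c$ stays away from zero.

Because $\zeta<1$, the $k$ largest entries of $|\psi|$ include $k-o(k)$ indices of $F$. This set is eventually $\gamma^2$-good, a contradiction. ∎

**Lemma 10** *In the setting of Theorem 2(b), put $\lambda_0=\nu/\sqrt s$ and $\nu_0=6\sigma\sqrt{(s+\ln(1/\eta))/n}\le\nu$. With probability at least $1-\eta$,*
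$$\|b\|_*\le\nu,\qquad\|b_F\|_2\le\nu_0,\qquad\sum_j(|b_j|-\lambda_0)_+^2\le\nu_0^2 .$$

**Proof** Zhang (2010, Lemma 5) shows that, for a fixed set $T$, with probability at least $1-\eta'$,
$$\|b_T\|_2^2\le\rho_+(|T|)\sigma^2\big(7.4|T|+2.7\ln(2/\eta')\big)/n .$$
Use $\eta'=\eta/2$ for $F$, and $\eta'=\eta2^{-m-1}/\binom dm$ for each set of size $m=1,\dots,s$. With probability at least $1-\eta$, we obtain the bound on $b_F$ and
$$\|b_T\|_2^2\le36\sigma^2\big(m\ln(ed/m)+\ln(1/\eta)\big)/n\qquad(1\le m=|T|\le s).$$
In particular $\|b\|_*\le\nu$, so $T=\{j:|b_j|>\lambda_0\}$ has size $m<s$. If $m\ge1$, the sum in the lemma is at most
$$\|b_T\|_2^2-m\lambda_0^2\le36\sigma^2\big(m\ln(s/m)+\ln(1/\eta)\big)/n\le\nu_0^2 .\qquad∎$$

### A.1 Proof of Theorem 2

Take $\gamma$ from Lemma 9. Choose $\delta>\delta_*$ close enough to $\delta_*$ that
$$\delta\le\delta_*+\gamma^2,\qquad\tau^2(1-\gamma^2)<r,\qquad\delta(4/t-1)<1 .$$

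*Part (a).* If $k<\gamma^{-2}$, any singleton in $F$ is $\gamma^2$-good. Otherwise $x^\gamma$ is computed in Figure 1 and Lemma 9 applies. In either case, using Lemma 7, some computed vector is within $C\nu$ of $\bar w$.

Truncation at most doubles this distance. By (2), the criterion in Step 4 is then at most $C\nu$ for that candidate, and hence for $\hat w^{(0)}$. Thus $\|A(\hat w^{(0)}-\bar w)\|_*\le C\nu$. Lemma 6 gives (a), with $K\ge1$.

*Part (b).* Set $c_1=64KC_1$ and $c_2=8C_1^2$, and work on the event of Lemma 10. Let $W=\{j:|\bar w_j|\le2\alpha\}$. Every iterate is within $3K\nu$ of $\bar w$, so the claim is immediate if $\|\bar w_W\|_2>K\nu$.

Assume the contrary. Then $w^*=\bar w-\bar w_W$ is feasible in Figure 2. Let $F^*$ be its support, and put $\Delta_\ell=\|\hat w^{(\ell)}-w^*\|_2\le4K\nu$.

We treat $X\bar w_W$ as additional noise. Since $\|A\bar w_W\|_*\le2\|\bar w_W\|_2\le2K\nu$, fewer than $s$ entries of $|A\bar w_W|$ exceed $2K\lambda_0$. By Lemma 10, we can write $b+A\bar w_W=b'+b''$ with
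$$b'_{F^*}=0,\qquad\|b'\|_\infty\le3K\lambda_0\le\lambda/4,\qquad\|b''\|_2\le B:=2\nu_0+4\|\bar w_W\|_2\le6K\nu .$$

At stage $\ell$, let $h=\hat w^{(\ell)}-w^*$ and $U=F^*\cup S$. Every $j\in S\triangle F^*$ has $|\hat w_j^{(\ell-1)}-w_j^*|>\alpha$. Hence
$$|S\triangle F^*|\le\Delta_{\ell-1}^2/\alpha^2\le k/6 .$$
Comparing the objective at $\hat w^{(\ell)}$ and at $w^*$ gives
$$\|h\|_A^2\le2(b'+b'')^\top h+\lambda\|h_{F^*\setminus S}\|_1-\lambda\|h_{U^c}\|_1 .$$
It follows that
$$\|h\|_A^2+\frac\lambda2\|h_{U^c}\|_1\le D\|h\|_2,\qquad D:=2B+\Delta_{\ell-1}/c_2\le16K\nu .$$

The choice of $c_1$ gives $C_1\|h_{U^c}\|_1/\sqrt k\le\|h\|_2/2$. By (3), $\|h\|_2\le2C_1\|h\|_A$, and therefore
$$\Delta_\ell\le4C_1^2D=8C_1^2B+\Delta_{\ell-1}/2 .$$
Iterating, $\Delta_\ell\le16C_1^2B+2^{-\ell}\cdot4K\nu$. Adding $\|\bar w_W\|_2$ completes the proof. ∎

## Appendix B. Proofs of the Limits in Section 3.2

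### B.1 Proof of Proposition 3

Let $\zeta=(1-\delta_*)/\delta_*$. Partition the coordinates into $F$ and $G$, with $|F|=k$ and $|G|=\lceil k/\zeta\rceil-1$. Set
$$v=\mathbf 1_F-\zeta\mathbf 1_G,\qquad A=(1+\delta_*)\big(I-vv^\top/\|v\|_2^2\big),\qquad\bar w=\mathbf 1_F .$$
Then $\rho_+(s)\le1+\delta_*$, and
$$\rho_-(s)=(1+\delta_*)\frac{\zeta^2(|G|+k-s)}{k+\zeta^2|G|}\longrightarrow1-\delta_* .$$
Also $Av=0$ and $\|v_G\|_1<\|v_F\|_1$, so the restricted eigenvalue and compatibility constants vanish.

Consider a weighted Lasso with weight $\lambda$ on $F$ and a common weight $\lambda'\in[0,\lambda]$ on $G$. Among vectors supported on $G$, its minimizer $x$ is unique, and by symmetry constant on $G$.

The vector $2A(\bar w-x)$ is constant on each of $F$ and $G$, orthogonal to $v$, and at most $\lambda'$ in magnitude on $G$. Its magnitude on $F$ is thus at most $\lambda\zeta|G|/k<\lambda$. Hence $x$ is the unique global minimizer.

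Since $g'$ is nonnegative and nonincreasing with $g'(0)=1$, the next weights have the same form. The claim follows by induction. ∎

### B.2 Proof of Proposition 4

Let $Z$ be the sample matrix, $n=n_0+1$ and $c^2=2/(3-\delta_*)$. Define
$$X=c\sqrt n\begin{pmatrix}Z/\sqrt{n_0}\\ \mathbf 1^\top/\sqrt s\end{pmatrix},\qquad y=c\sqrt n\begin{pmatrix}0\\ k/\sqrt s\end{pmatrix}.$$
The standard Gaussian singular value bound and a union bound over supports show that, with probability tending to one, $z^\top Az=(1+o(1))c^2z^\top\Sigma z$ for all $s$-sparse $z$, where
$$\Sigma=I-(1-\rho)\mathbf 1_F\mathbf 1_F^\top/k+\mathbf 1\mathbf 1^\top/s .$$

The upper sparse eigenvalue of $\Sigma$ is at most 2. For the lower one, let $|T|=s$ and $\beta=|T\cap F|/k$. The nonzero eigenvalues of $\mathbf 1_T\mathbf 1_T^\top/s-\mathbf 1_{T\cap F}\mathbf 1_{T\cap F}^\top/k$ are roots of
$$\mu^2-(1-\beta)\mu-\beta+\beta^2/t .$$
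This polynomial is decreasing for $\mu\le0$. At $\mu=-\delta_*$ it equals $(1-\beta)\big(1+\delta_*-(1+\beta)/t\big)\ge0$. The lower sparse eigenvalue of $\Sigma$ is therefore at least $1-\delta_*$, and $X$ satisfies $\mathrm{RIP}\big(s,\frac{1+\delta_*}{3-\delta_*}+o(1)\big)$.

For the target $\bar w=\mathbf 1_F$, we have $\|y-X\bar w\|_2^2/n=(1+o(1))c^2\rho k$ with probability tending to one. Hence $\|b\|_*\le\nu:=2\sqrt{\rho k}$. The assumed algorithm returns a vector within $K\nu=o(\sqrt k)$ of $\mathbf 1_F$. Thresholding it at $1/2$ gives the required set. ∎
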